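\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Vasc--Shapiro Inequality for All Odd \(n\ge11\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every odd \(n\ge11\) and all positive reals \(x_1,\dots,x_n\), indexed cyclically, we prove
\[
\sum_i\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}\ \ge\
\frac{11-n}{12}\sum_i\frac{x_i-x_{i+2}}{x_{i+1}+x_{i+2}},
\]
with equality only for constant tuples. The case \(n=11\) is Vasc's inequality and the case \(n=23\) is Shapiro's, each in the largest dimension where it is true. The sum on the right is nonnegative. For \(n=9\) we obtain the coefficient \(3/20\), which strengthens the nine-variable theorem of Guo, Qiu, Cao and Feng. We also determine the best coefficient up to an additive \(o(1)\) as \(n\to\infty\) through odd values. The proof uses telescoping potentials in one variable. A short certificate, printed in full, covers all these dimensions.
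\end{abstract}

\section{Setup}

We introduce the cyclic sums, review what is known about them, state the results, and describe the argument.

\subsection{Convention}

Indices are read modulo \(n\ge3\). Put
\[
C_n=\sum_i\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},\qquad
E_n=\sum_i\frac{x_i-x_{i+2}}{x_{i+1}+x_{i+2}},
\]
and
\[
b_i=x_i+x_{i+1},\qquad a_i=\frac{x_i}{b_i},\qquad r_i=\frac{b_i}{b_{i+1}},\qquad
W_n=\sum_i\bigl(a_i-\tfrac12\bigr).
\]
Since \(\prod r_i=1\), we have \(E_n=\sum(r_i-1-\log r_i)\ge0\). For odd \(n\), only constant tuples have \(E_n=0\). Also \(C_n=E_n-2W_n\). We work with
\[
F_c=E_n-cW_n=\sum_i\frac{x_i+(1-c)x_{i+1}}{x_{i+1}+x_{i+2}}-n\Bigl(1-\frac c2\Bigr).
\]
For \(c>0\), the inequality \(F_c\ge0\) is equivalent to \(C_n\ge(1-2/c)E_n\). Vasc's inequality is \(F_2\ge0\), and Shapiro's is \(F_1\ge0\).

\subsection{Related Work}

Guo, Qiu, Cao and Feng \cite{GQCF} proved \(C_9\ge0\) with a certificate on \(8!\) cones. Their paper also records the smaller cases and the known counterexamples. Xu and Yu \cite{XY}, and independently Guo, Qiu, Cao, Feng and Gao \cite{GQCFG}, then proved \(C_{11}\ge0\). Each of these proofs rests on a large computation specific to one dimension.

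Troesch \cite{Tr} completed the classification for Shapiro's inequality with the help of numerical computation. See also Ando \cite{An} for \(n=23\), and Bushell and McLeod \cite{BM} for even \(n\). Drinfeld \cite{Dr} and Elbert \cite{El} found the limits of \(n^{-1}\inf F_1\) and \(n^{-1}\inf F_2\), respectively. Both limits are negative. Table~\ref{tab:status} summarizes the odd dimensions.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\(c\) & Odd \(n\) & Status of \(F_c\ge0\) & Source\\
\midrule
\(2\) & \(n\le11\) & true & \cite{GQCF,XY,GQCFG}\\
\(2\) & \(n\ge13\) & false & see \cite{GQCF}\\
\(1\) & \(n\le23\) & true & \cite{Tr,An}\\
\(1\) & \(n\ge25\) & false & see \cite{Tr}\\
\midrule
\(40/17\) & \(n=9\) & \textbf{true} & Theorem~\ref{thm:main}\\
\(24/(n+1)\) & every \(n\ge11\) & \textbf{true} & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Earlier results (above) and the present results (below).}
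\label{tab:status}
\end{table}

Three ideas used below are not new. The exclusion of interior minima is due to Nowosad \cite{No}; we include a short proof of the case we need. Passing to ratios of neighboring variables, under a logarithmic constraint, goes back to Drinfeld and Elbert. Bounding a chain by telescoping potentials is standard in dynamic programming.

\subsection{Statement}

\begin{theorem}\label{thm:main}
Let \(x_1,\dots,x_n\) be positive. If \(n\ge11\) is odd, then
\[
C_n\ge\frac{11-n}{12}\,E_n .
\]
If \(n=9\), then \(C_9\ge\frac3{20}E_9\). In each case equality holds exactly for constant tuples.
\end{theorem}

Replacing two consecutive entries \(x,y\) by \(x,y,x,y\) changes neither \(E_n\) nor \(W_n\). Thus \(F_c\ge0\) passes from dimension \(n+2\) to dimension \(n\). Since \(E_n\ge0\), it also passes to smaller \(c\ge0\). This gives the following form of the theorem.

\begin{corollary}\label{cor}
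Let \(n_0\ge11\) be odd and \(0\le c\le24/(n_0+1)\). For every odd \(n\) with \(3\le n\le n_0\) and all positive \(x_i\),
\[
\sum_i\frac{x_i+(1-c)x_{i+1}}{x_{i+1}+x_{i+2}}\ge n\Bigl(1-\frac c2\Bigr).
\]
\end{corollary}

The choices \(c=2\) and \(c=1\) recover the full odd ranges of Vasc's and Shapiro's inequalities. Neither known result is used in the proof. As further examples, \(c=3/2\) is allowed for odd \(n\le15\), and \(c=1/2\) for odd \(n\le47\).

To measure how much room remains, let \(K_n\) be the largest number such that \(C_n\ge K_nE_n\) for all positive tuples. For \(0\le z\le1\), put
\begin{equation}\label{eq:sgd}
s=z^2+(1-z)^2,\qquad g=\nu z(1-z)-m,\qquad \Delta=\sqrt{s-g^2},
\end{equation}
where \(\nu\ge0\), \(|m|\le1\) and \(|\nu/4-m|\le1/\sqrt2\). Over these parameters define
\[
\Gamma=\max_{\nu,m}\ 2\nu\int_0^1\frac{\Delta}{s}\,dz .
\]
At a maximizing pair, set
\begin{equation}\label{eq:XY}
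X=\frac{(1-z)g+z\Delta}{s},\qquad Y=\frac{zg-(1-z)\Delta}{s},\qquad
I=\int_0^1\frac{X^3+Y^3-g/s}{\Delta}\,dz .
\end{equation}

\begin{theorem}\label{thm:best}
As \(n\to\infty\) through odd values,
\[
K_n=1-\frac{n-2I/3}{\Gamma}+o(1).
\]
\end{theorem}

In particular, the denominator \(12\) in Theorem~\ref{thm:main} cannot be raised above \(\Gamma\). Numerical quadrature gives \(\Gamma\approx12.55\); no proof uses this value. For \(n=9\), positive tuples near \((0,17,9,9,8,4,8,0,12)\) show that \(K_9<0.18\).

\subsection{Proof Strategy}

We treat a tuple as a path in the unit interval. The inequalities to be checked then concern a single step of the path, and \(n\) enters only as the number of steps.

\textbf{Proof sketch.}
First, a second variation reduces the problem to tuples with a zero coordinate. Second, because \(n\) is odd, cutting the cycle at that zero produces a path from \(0\) to \(1\). Third, potentials bound the cost of each step from below. We use logarithmic potentials for \(n\le17\) and one family of integral potentials for all \(n\ge19\). Finally, the bounds telescope to a positive number. The integral potentials, with an explicit family of test tuples, also give Theorem~\ref{thm:best}.

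\section{Reductions}

We pass from positive tuples to the boundary of the orthant, and from there to a path. From now on \(n=2\ell+1\) is odd and \(c>0\).

\subsection{Boundary Reduction}

\begin{lemma}[Boundary reduction]\label{lem:boundary}
Suppose that \(F_c\) has a positive lower bound on the tuples with \(x_0=0\) and \(x_1,\dots,x_{n-1}>0\). Then \(F_c>0\) on every nonconstant positive tuple.
\end{lemma}

\begin{proof}
Let \(\Omega=\{x\ge0:\text{all }b_i>0\}\). Since \(|W_n|\le n/2\), the ratios \(r_i\) are bounded on each sublevel set of \(F_c\). After normalizing \(\sum x_i=1\), the \(b_i\) are therefore bounded away from zero on that set. So \(F_c\) attains its minimum on \(\Omega\), and the minimum is at most \(F_c(\mathbf1)=0\). By the hypothesis, continuity and cyclic symmetry, every minimizer is positive. It remains to show that every minimizer is constant.

For odd \(n\), the linear map \(x\mapsto b\) is invertible. Hence there is a matrix \(A\) with
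\[
(Ab)_j=b_{j-1}-b_j-\tfrac c2(x_j-x_{j+1}),\qquad
F_c=\sum_j\frac{(Ab)_j}{b_j},\qquad A\mathbf1=0 .
\]
The identity \(\sum b_j(x_j-x_{j+1})=0\) holds for all real \(x\). Therefore \(q^{T}Aq=-\frac12\sum(q_{j-1}-q_j)^2\) for every real vector \(q\).

At a positive minimizer, put \(q_j=1/b_j\). The gradient vanishes, so \((Ab)_j/b_j^2=(A^Tq)_j\). Viewing \(F_c\) as a function of \(b\), we obtain
\[
0\le\frac{d^2}{dt^2}F_c(b+t\mathbf1)\Big|_{t=0}
=2\sum_j\frac{(Ab)_j}{b_j^3}=2q^TA^Tq=-\sum_j(q_{j-1}-q_j)^2 .
\]
Thus \(b\) is constant, and so is \(x\).
\end{proof}

\subsection{Path Coordinates}

Fix a real number \(\lambda\) and write \(\psi(r)=r-1-\lambda\log r\).

\begin{lemma}[Path form]\label{lem:path}
Let \(x_0=0\) and \(x_1,\dots,x_{2\ell}>0\). For \(0\le i\le2\ell\), put \(z_i=a_i\) if \(i\) is even and \(z_i=1-a_i\) if \(i\) is odd. Then \(z_0=0\), \(z_{2\ell}=1\), all other \(z_i\) lie in \((0,1)\), and
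\begin{equation}\label{eq:path}
F_c=\sum_{j=0}^{\ell-1}\left[\psi\Bigl(\frac{1-z_{2j+1}}{1-z_{2j}}\Bigr)+c(z_{2j+1}-z_{2j})
+\psi\Bigl(\frac{z_{2j+2}}{z_{2j+1}}\Bigr)\right]+\psi(r_{2\ell})-\frac c2 .
\end{equation}
\end{lemma}

\begin{proof}
We have \(E_n=\sum\psi(r_i)\), and \(r_i=a_{i+1}/(1-a_i)\) for \(0\le i<2\ell\). Moreover \(a_0=0\) and \(a_{2\ell}=1\), so \(W_n=\frac12+\sum_{j<\ell}(z_{2j}-z_{2j+1})\).
\end{proof}

\section{Certificate Verification}

The certificate assigns a row of data to each dimension. We define two types of rows, prove that each forces \eqref{eq:path} to be positive, and deduce the theorems.

\subsection{The Certificate}

For \(x,a>0\), let \(H(x,a)=x-a-a\log(x/a)\ge0\). It is convex in each variable, and
\begin{equation}\label{eq:young}
\psi(r)-u\log r=H(r,\lambda+u)-H(1,\lambda+u)\qquad(\lambda+u>0).
\end{equation}

\paragraph{Logarithmic rows.}
Let \(1\le c\le2.4\), \(0<\lambda\le0.8\), \(\kappa>1\) and \(\eta\ge0\). Put
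\begin{gather*}
\mu=1-\lambda,\qquad v=\kappa-\lambda,\qquad \alpha=H(1,\lambda),\qquad
\beta=H(1,\kappa),\qquad \delta=\alpha-\beta+\eta,\\
\Lambda=v+v\log(c/v),\quad z_*=\kappa v/c,\quad u(z)=(1-z)(c-v/z),\quad u_*=(\sqrt c-\sqrt v)^2 .
\end{gather*}
The function \(u\) is concave, its maximum is \(u_*\), and \(u(z_*)=u(1/\kappa)\). These data form a \emph{logarithmic row} for \((n,c)\) if:
\begin{itemize}
\item[(L1)] \(z_*<1/\kappa\), \ \(1-1/\kappa\le\lambda(1-z_*)\), \ and \((\lambda+u_*)(1-z_*)\le1-v/c\);
\item[(L2)] \(H(1,\lambda+u_*)\le\delta\);
\item[(L3)] \(H(1,\lambda+u(1/\rho))\le\delta+H(\rho,\kappa)\) for \(1<\rho\le\kappa\);
\item[(L4)] \(G:=\Lambda-c/2-\beta-(\ell+1)\alpha-(\ell-1)\eta>0\).
\end{itemize}

\paragraph{Integral rows.}
Let \(h>0\), \(c=\nu h\) and \(m\in\mathbb R\). Let \(p\) be bounded and piecewise continuous on \([0,1]\), and let \(N:[0,1]\to[0,1]\) be \(C^1\) and piecewise \(C^2\). For these data write
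\[
X=zp-m,\qquad Y=(1-z)(\nu-p)-m .
\]
We consider two pairs of functions of \(y\):
\[
(R,A)=\bigl(X(y),N(y)\bigr)\qquad\text{and}\qquad (R,A)=\bigl(Y(1-y),1-N(1-y)\bigr).
\]
For each pair, choose bounded functions \(M_1,M_2\ge0\), with \(M_2\) nondecreasing, such that \(-y^2A''-yA'\le M_1+M_2\). Put \(\tau=1-h^2(M_1/8+3M_2/32)\). The data form an \emph{integral row} for \((n,c)\) if:
\begin{itemize}
\item[(I1)] \(\tau x^2+hx^3/3-2Rx+A\ge0\) for all \(x\ge-2.3\);
\item[(I2)] \(R\ge-1.15(1-2.3h/3)\);
\item[(I3)] \(\int_0^1p\,dz-\nu/2>\frac h4\bigl(n+1-N(0)-N(1)\bigr)\).
\end{itemize}
Here (I1) and (I2) are required for both pairs and almost every \(y\).

\begin{proposition}[The certificate]\label{prop:cert}
There are logarithmic rows for \((9,40/17)\) and for \((n,24/(n+1))\) with \(n=11,13,15,17\). There is an integral row for \((n,24/(n+1))\) for every odd \(n\ge19\).
\end{proposition}

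Appendix~\ref{app} lists the rows and proves the proposition.

\subsection{Soundness of Logarithmic Rows}

Fix a logarithmic row. For \(z,w\in(0,1)\) and \(r=(1-w)/(1-z)\), the mean value theorem gives
\begin{equation}\label{eq:mean}
c(w-z)-v\log\frac wz=\int_z^w\frac{u(t)}{1-t}\,dt=-\bar u\log r,
\end{equation}
where \(\bar u\) is the value of \(u\) at a point between \(z\) and \(w\). The next inequality is used at both ends of the path.

\begin{lemma}[End inequality]\label{lem:end}
If \(0<y\le1-z_*\) and \(0<y'\le1-1/\kappa\), then
\[
H(y'/y,\lambda)+c(y-y')+v\log(1-y)+\psi\Bigl(\frac1{1-y'}\Bigr)\ge-\eta .
\]
\end{lemma}

\begin{proof}
Put \(z=1-y\) and \(w=1-y'\). By \eqref{eq:young} and \eqref{eq:mean}, the left side equals
\[
\psi(r)-\bar u\log r+\alpha-\beta+H(1/w,\kappa).
\]
Since \(u\) is concave and \(u(z_*)=u(1/\kappa)\), we have \(u\ge u(w)\) on \([z_*,w]\) and \(u\le u(w)\) on \([w,1]\). Hence \(-\bar u\log r\ge-u(w)\log r\) for either order of \(z\) and \(w\). Now apply \eqref{eq:young}, and then (L3) with \(\rho=1/w\).
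\end{proof}

\begin{lemma}[Logarithmic row soundness]\label{lem:log}
The expression \eqref{eq:path} is at least \(G\).
\end{lemma}

\begin{proof}
Define a \(C^1\) function on \((0,1)\) by
\[
T(w)=\begin{cases}
-\lambda\log(1-cw),& w\le\mu/c,\\
cw-\alpha,&\mu/c\le w\le v/c,\\
\Lambda-\alpha+v\log w,& v/c\le w\le1/\kappa,\\
\Lambda-\alpha-\beta-\psi(1/w),& w\ge1/\kappa .
\end{cases}
\]
Put \(S(0)=0\), and \(S(z)=\alpha+\min_w[T(w)+\psi(z/w)]\) for \(0<z\le1\). The map \(w\mapsto w(\lambda+wT'(w))\) is nondecreasing from \(0\) to \(1\), and the minimum occurs where it equals \(z\). Substitution gives
\[
S(z)=\begin{cases}
cz,& z\le\mu/c,\\
cz-c\zeta z+\psi(1/(1-\zeta)),&\mu/c<z\le z_*,\\
\Lambda-\beta+v\log z,& z\ge z_*,
\end{cases}
\]
for some \(\zeta=\zeta(z)\in(0,1-1/\kappa]\).

For \(0\le z<1\) and \(0<w<1\), with \(r=(1-w)/(1-z)\), we claim that
\begin{equation}\label{eq:D}
D:=\psi(r)+c(w-z)+S(z)-T(w)\ge-\eta,
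\end{equation}
and that \(D\ge0\) when \(z=0\). Write \(V(w)=T(w)-cw+\alpha\), so that
\[
D=H(r,\lambda)+S(z)-cz-V(w).
\]
On the first three pieces of \(T\), the function \(V\) equals \(H(1-cw,\lambda)\), \(0\) and \(-H(cw,v)\), respectively. On the fourth, \(V\le-H(cw,v)\) by \eqref{eq:young}.

\emph{Case 1: \(z\le\mu/c\).} Here \(D=H(r,\lambda)-V(w)\). This is nonnegative for \(w\ge\mu/c\), since then \(V\le0\). For \(w\le\mu/c\) it is nonnegative because \(r\ge1-cw\ge\lambda\).

\emph{Case 2: \(\mu/c<z\le z_*\).} First let \(w\ge\mu/c\). For \(0\le t<1\),
\[
-V(w)\ge tcw+v\log(1-t).
\]
Indeed, the right side is nonpositive if \(cw\le v\), and in general it equals \(H(cw,v)-H((1-t)cw,v)\). Take \(r'=\max(r,\lambda)\) and \(t=\zeta/r'\). Then \(t\le1-z_*\) by (L1), and \(w\ge1-r'(1-z)\). By Lemma~\ref{lem:end},
\[
D\ge H(r',\lambda)+c(t-\zeta)+v\log(1-t)+\psi\Bigl(\frac1{1-\zeta}\Bigr)\ge-\eta .
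\]
On \(0\le w\le\mu/c\), the function \(D\) is concave in \(w\), because \(c\ge1\). It therefore suffices to check its limit at \(w=0\). Since \(\mu\ge1/5\),
\[
\psi\Bigl(\frac1{1-t}\Bigr)=\sum_{j\ge1}\Bigl(1-\frac\lambda j\Bigr)t^j
\ge\frac t5+\frac{t^2}2+\frac{2t^3}3\ge1.2\,t^2 .
\]
So the limit is \(\psi(1/(1-z))+\psi(1/(1-\zeta))-c\zeta z\ge(2.4-c)\zeta z\ge0\).

\emph{Case 3: \(z\ge z_*\).} For \(w\ge1/\kappa\), the claim is Lemma~\ref{lem:end} with \((y,y')=(1-z,1-w)\). For \(w\le v/c\), condition (L1) gives \((1-z)\partial_zD=r-\lambda-u(z)\ge0\), which reduces the claim to \(z=z_*\).

For \(v/c\le w\le1/\kappa\), identity \eqref{eq:mean} gives \(D+\eta=\psi(r)-\bar u\log r+\delta\). If \(w\le z\), then \(r\ge1\). We may replace \(\bar u\) by \(u_*\) and use \eqref{eq:young} and (L2). If \(w\ge z\), then \(u(1/\kappa)\le\bar u\le u_*\). Convexity, (L2), and (L3) at \(\rho=\kappa\) give \(H(1,\lambda+\bar u)\le\delta\), and \eqref{eq:young} applies again. This proves the claim.

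By the definition of \(S\), we have \(\psi(z/w)\ge S(z)-T(w)-\alpha\). Also \(\psi(r_{2\ell})\ge-\alpha\). Adding these bounds and \eqref{eq:D} along the path gives
\[
F_c\ge S(1)-(\ell+1)\alpha-(\ell-1)\eta-c/2=G.\qedhere
\]
\end{proof}

\subsection{Soundness of Integral Rows}

\begin{lemma}[Integral row soundness]\label{lem:int}
For an integral row, the expression \eqref{eq:path} is at least
\[
h\left[\int_0^1p\,dz-\frac\nu2-\frac h4\bigl(n+1-N(0)-N(1)\bigr)\right]>0 .
\]
\end{lemma}

\begin{proof}
Take \(\lambda=1-mh\). We first show that, for either pair \((R,A)\) and \(y,y'\in(0,1]\),
\begin{equation}\label{eq:step}
\psi(y'/y)\ge h\int_y^{y'}\frac{m+R(t)}t\,dt-\frac{h^2}4\bigl(A(y)+A(y')\bigr).
\end{equation}
Write \(y'=ye^{hx}\). Let a bar denote the average along \(ye^{thx}\), \(0\le t\le1\). Then \eqref{eq:step} reads
\begin{equation}\label{eq:step2}
e^{hx}-1-hx-h^2x\bar R+\frac{h^2}4\bigl(A(y)+A(y')\bigr)\ge0 .
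\end{equation}
For \(\sigma>0\), the quotient \((e^{-\sigma}-1+\sigma)/\sigma\) is increasing and is at least \(\frac\sigma2(1-\frac\sigma3)\). Together with (I2) and \(A\ge0\), this proves \eqref{eq:step2} for \(x<-2.3\).

Now let \(x\ge-2.3\). The error formula for the trapezoid rule gives
\[
\frac{A(y)+A(y')}2\ge\bar A-h^2x^2\int_0^1\frac{t(1-t)}2(M_1+M_2)(ye^{thx})\,dt .
\]
The kernel is symmetric and at most \(1/8\). Its integral over \([0,a]\) is \(a^2/4-a^3/6\le3a/32\). Since \(M_2\) is monotone along the step, its superlevel sets are intervals containing an endpoint. The last integral is therefore at most \(\bar M_1/8+3\bar M_2/32\). Using \(e^\sigma\ge1+\sigma+\sigma^2/2+\sigma^3/6\), we see that the left side of \eqref{eq:step2} is at least \(h^2/2\) times the average of the expression in (I1). This proves \eqref{eq:step}.

For the two pairs, \eqref{eq:step} becomes
\begin{align*}
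\psi(z/w)&\ge h\int_w^zp-\frac{h^2}4\bigl(N(w)+N(z)\bigr),\\
\psi\Bigl(\frac{1-w}{1-z}\Bigr)+c(w-z)&\ge h\int_z^wp-\frac{h^2}4\bigl(2-N(z)-N(w)\bigr).
\end{align*}
Letting \(y,y'\to0\) with fixed ratio in the second pair also gives \(\psi(r_{2\ell})\ge-\frac{h^2}2(1-N(1))\). Summing along the path completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take \(c=40/17\) if \(n=9\), and \(c=24/(n+1)\) otherwise. Proposition~\ref{prop:cert} supplies a row. By Lemmas~\ref{lem:path}, \ref{lem:log} and~\ref{lem:int}, the hypothesis of Lemma~\ref{lem:boundary} holds. Hence \(C_n>(1-2/c)E_n\) for every nonconstant positive tuple. The coefficient \(1-2/c\) is \(3/20\) or \((11-n)/12\), respectively. Both sides vanish on constant tuples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}

\begin{proof}
Fix a maximizing pair \((\nu,m)\) and put \(k=\int_0^1\Delta/s\,dz\), so that \(\Gamma=2\nu k\) and \(\nu>0\). Take \(X,Y\) from \eqref{eq:XY}, and put \(J=X^3+Y^3\). Then
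\[
X^2+Y^2=1,\qquad(1-z)X+zY=g,\qquad zX-(1-z)Y=\Delta .
\]

\emph{Step 1: optimality conditions.}
The function \(\Delta\) is concave in \((\nu,m)\), so one-sided derivatives of \(k\) can be taken under the integral. If \(|\nu/4-m|=1/\sqrt2\), then \(\Delta=O(|z-\frac12|)\), and moving \(\nu\) inward increases \(k\) at an infinite rate. Hence \(|\nu/4-m|<1/\sqrt2\). Since \(\Delta^2\) is concave in \(z(1-z)\), it is at least a positive multiple of \(z(1-z)\). Thus
\[
L_0=\int_0^1\frac{dz}\Delta,\qquad L_1=\int_0^1\frac{g\,dz}{s\Delta}=\partial_mk
\]
are finite. The value \(m=-1\) is excluded, since it would give \(L_1>0\). So \(L_1\ge0\), and \(L_1=0\) unless \(m=1\). Stationarity in \(\nu\) gives
\begin{equation}\label{eq:stat}
\int_0^1\frac{z(1-z)g}{s\Delta}\,dz=\frac k\nu .
\end{equation}
Writing \(k=\int(s-g^2)/(s\Delta)\), we get \(k=L_0-k+mL_1\). Therefore \(L:=L_0+L_1=2k\).

\emph{Step 2: upper bound for \(K_n\).}
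Let \(z(t)\) increase from \(0\) to \(1\) on \([0,L_0]\) with \(\dot z=\Delta\), and stay at \(1\) on \([L_0,L]\). If the latter interval is nontrivial, then \((X,Y)=(0,-1)\) on it. The symmetry \(z\mapsto1-z\) and \eqref{eq:stat} give
\[
\int_0^L(X+Y)\,dt=0,\qquad\int_0^L\bigl(zX+(1-z)Y\bigr)dt=\frac{2k}\nu,\qquad\int_0^LJ\,dt=I .
\]
Put \(b(t)=\exp(-\int_0^t(X+Y))\). Extend the functions so that a shift by \(L\) fixes \(b\), replaces \(z\) by \(1-z\), and exchanges \(X\) and \(Y\). Then \(P=zb\) is continuous and \(2L\)-periodic, \(P(t)+P(t+L)=b(t)\), and \(\dot P=-bY\). The function \(Y\) is Lipschitz on \((0,2L)\), because \(\ddot z\) is bounded on \((0,L)\) and \(Y(L^-)=X(0^+)=-m\).

Let \(h=2L/n\) and \(x_i=P(iL+ih/2)\). This sequence is \(n\)-periodic, and the indices \(2j\), \(0\le j<n\), run over all residues. Expanding about the midpoint of \(U_j=[jh,(j+1)h]\) gives
\begin{align*}
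\log r_{2j}&=2\operatorname{artanh}\frac{x_{2j}-x_{2j+2}}{b_{2j}+b_{2j+1}}=\int_{U_j}Y\,dt+O(h^3),\\
a_{2j}+a_{2j+1}-1&=\frac{x_{2j+1}(x_{2j}-x_{2j+2})}{b_{2j}b_{2j+1}}=\int_{U_j}(1-z)Y\,dt+O(h^3).
\end{align*}
On the one interval containing \(L\), the errors are \(O(h^2)\) instead. Summing,
\[
E_n=hk+\frac{h^2I}6+O(h^3),\qquad2W_n=\frac{2k}\nu+O(h^2).
\]
For large \(n\) all \(b_i\) are positive, so continuity gives
\[
1-K_n\ge\frac{2W_n}{E_n}=\frac{n-2I/3}\Gamma+O(1/n).
\]

\emph{Step 3: lower bound for \(K_n\).}
Fix \(\varepsilon>0\). For small \(h>0\), put
\begin{gather*}
m_h=m-(\tfrac16+\varepsilon)h,\qquad g_h=\nu z(1-z)-m_h,\\
\Delta_h^2=s\bigl(1+h(J/3-\varepsilon)\bigr)-g_h^2=\Delta^2+hq+O(h^2),
\end{gather*}
where \(q=s(J/3-\varepsilon)-(\frac13+2\varepsilon)g\). The function \(\Delta\) vanishes only if \(m=1\) and \(z\in\{0,1\}\), and there \(q=\varepsilon\). So \(\Delta_h^2>0\) for small \(h\), and \(|\Delta_h-\Delta|=O(h/\Delta)\).

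Define \(X_h,Y_h\) by \eqref{eq:XY}, using \(g_h\) and \(\Delta_h\). They are the functions attached to
\[
p_h=\frac{m_h(2z-1)+\nu(1-z)^2+\Delta_h}s
\]
in the definition of an integral row. Dominated convergence gives
\[
\int_0^1p_h\,dz-\frac\nu2=\int_0^1\frac{\Delta_h}s\,dz\ge k+h\Bigl(\frac I6-\varepsilon L\Bigr)+o(h).
\]

In \(X_h^2\), the first power of \(\Delta_h\) carries the factor \(z(1-z)\). Hence \(X^2\in C^{1,1/2}[0,1]\), and \((X_h^2-X^2)/h\) converges uniformly to a continuous function. Extend \(X^2\) and mollify it at scale \(h^{3/4}\), and approximate the continuous terms of order \(h\) by smooth ones. This gives a smooth \(N_h\), whose first two derivatives are \(o(1/h)\), such that uniformly
\[
N_h=X_h^2-\frac h3X_h^3+\frac{\varepsilon h}2+o(h),\qquad
1-N_h=Y_h^2-\frac h3Y_h^3+\frac{\varepsilon h}2+o(h).
\]
We may thus take \(\tau=1-o(h)\). Uniformly for \(|R|\le1.1\),
\[
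\max_{x\ge-2.3}\bigl(2Rx-\tau x^2-hx^3/3\bigr)=R^2-hR^3/3+o(h).
\]
So \(0\le N_h\le1\), and (I1) and (I2) hold for small \(h\). Also \(N_h(0)+N_h(1)\to1\). Therefore (I3) holds for large \(n\) if \(4k/h=n-2I/3+(4L+1)\varepsilon\). Lemmas~\ref{lem:int} and~\ref{lem:boundary} give
\[
1-K_n\le\frac2{\nu h}=\frac{n-2I/3+(4L+1)\varepsilon}\Gamma .
\]
Since \(\varepsilon\) is arbitrary, the theorem follows.
\end{proof}

\section{Limitations}

Both reductions use that \(n\) is odd, and no claim is made for even \(n\). Theorem~\ref{thm:main} does not give the exact value of \(K_n\) in any fixed dimension. The error term in Theorem~\ref{thm:best} is not made explicit. The numerical steps in the appendix are finitely many evaluations of elementary functions. They can be repeated on a calculator, but they have not been machine-verified.

\appendix
\section{Certificate Data and Verification Details}\label{app}

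This appendix proves Proposition~\ref{prop:cert}. Decimals that define data are exact.

\subsection{The Logarithmic Rows}

Condition (L3) says that
\[
B(\rho)=\frac{\delta+H(\rho,\kappa)-H(1,\lambda+u(1/\rho))}{1-1/\rho}
\]
is nonnegative on \((1,\kappa]\). With \(U=u(1/\rho)=(1-1/\rho)(c-v\rho)\),
\[
B=(c-v\rho)\int_0^1\log\frac1{\lambda+tU}\,dt+\rho-\kappa\int_0^1\frac{\rho\,dt}{1-t+t\rho}+\frac{\eta\rho}{\rho-1}.
\]
Suppose that \(z_*<1/\kappa\) and \(u(1/\kappa)\le\mu\). Then \(U\) is increasing, concave and at most \(\mu\). The first term is thus a product of two nonnegative, decreasing, convex functions. The remaining terms are also convex. So \(B\) is convex, and (L3) follows once \(B(\rho_0)>(\kappa-1)|B'(\rho_0)|\) at a single point \(\rho_0\in(1,\kappa]\).

The following table verifies these conditions, together with (L1), (L2) and (L4). Entries below the middle rule are rounded.

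\begin{center}
\begin{tabular}{lccccc}
\toprule
\(n\)&9&11&13&15&17\\
\(c\)&\(40/17\)&2&\(12/7\)&\(3/2\)&\(4/3\)\\
\(\lambda\)&.625&.68&.725&.77&.8\\
\(\kappa\)&1.425&1.35&1.29&1.232&1.2\\
\(\eta\)&0&0&0&0&.00035\\
\(\rho_0\)&1.42&1.33&1.24&1.17&1.115\\
\midrule
\(\alpha\)&.081248&.057750&.041852&.028749&.021485\\
\(\beta\)&.079695&.055141&.038488&.025043&.018786\\
\(\Lambda-c/2\)&.486577&.402729&.334965&.256077&.214922\\
\(z_*\)&.4845&.4523&.4252&.3795&.3600\\
\(u(1/\kappa)\)&.3618&.2840&.2215&.1753&.1422\\
\(u_*\)&.4090&.3548&.3110&.2971&.2727\\
\(H(1,\lambda+u_*)\)&.00057&.00060&.00064&.00220&.00258\\
\(B(\rho_0)\)&.0049&.0070&.0060&.0075&.0010\\
\(B'(\rho_0)\)&\(-.0013\)&.0087&.0046&.0119&.0020\\
\(G\)&.00064&.00109&.00351&.00104&.00032\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Integral Rows}

We verify (I1) and (I2) for two sets of data, at \(h=0\) and \(h=1/5\), and then interpolate. At \(h=0\) it suffices that \(R^2\le A\). At \(h=1/5\) we use the following test.

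\begin{lemma}[Pointwise test]\label{lem:test}
Let \(0\le A\le1\), \(\tau\le1\) and \(0<\omega\le.96\). Suppose that
\begin{equation}\label{eq:omega}
\omega^2+\frac1{15\omega}+\frac1{170\omega^2}\le\tau .
\end{equation}
If \(-\omega\sqrt A\le R\le\sqrt{A(\tau+\sqrt A/16)}\), then (I1) and (I2) hold at \(h=1/5\).
\end{lemma}

\begin{proof}
Condition (I2) is immediate. Put \(\xi=\sqrt A\). For \(x\ge0\), use \(x^3\ge\frac32\xi x^2-\frac12\xi^3\). The expression in (I1) is then at least
\[
(\tau+\xi/10)x^2-2Rx+\xi^2(1-\xi/30).
\]
This is nonnegative, since \((\tau+\xi/10)(1-\xi/30)\ge\tau+\xi/16\).

For \(x=-t\) with \(0\le t\le2.3\), the expression is at least \((\omega t-\xi)^2-t^2(t-t_0)/15\), where \(t_0=15(\tau-\omega^2)\ge1/\omega+3/(34\omega^2)\). Only \(t>t_0\) needs attention, and then
\[
(\omega t-\xi)^2\ge\omega^2(t-1/\omega)^2\ge4\omega^2(t-t_0)(t_0-1/\omega)\ge\tfrac6{17}(t-t_0)\ge\tfrac{t^2}{15}(t-t_0).\qedhere
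\]
\end{proof}

\paragraph{The data.}
Both sets use the \(C^1\) function
\[
N(z)=\begin{cases}
.0174+34(z-.17)^2,&0\le z\le.27,\\
.9694-\frac{170}9(z-.45)^2,&.27\le z\le.45,\\
.9694,&.45\le z\le.75,\\
.9694\,(1-16(z-.75)^2),&.75\le z\le1,
\end{cases}
\]
which has \(N(0)=1\) and \(N(1)=0\). The other parameters are
\begin{center}
\begin{tabular}{ccccccc}
\toprule
\(h\)&\(\nu\)&\(m\)&\(\omega_0\)&\(\omega_L\)&\(\omega_R\)&\(X_*\)\\
\midrule
0&6.15&.99&1&1&1&.984\\
\(1/5\)&6&.95&.96&\(.778+.43z\)&\(.998-.296(z-.75)\)&1.014\\
\bottomrule
\end{tabular}
\end{center}
Either of \(X,Y\) determines \(p\), and \((1-z)X+zY=\nu z(1-z)-m\). We prescribe:
\begin{itemize}
\item \(Y=-\omega_L\sqrt{1-N}\) on \([0,.17)\);
\item \(X\) piecewise linear on \([.17,.45]\), with the values in Table~\ref{tab:nodes};
\item \(X=X_*\) on \((.45,.75)\), and \(X=\omega_R\sqrt N\) on \([.75,1]\).
\end{itemize}

For the pair containing \(X\), take \(M_1=1/4\) on \([0,.27]\), \(M_1=\frac{340}9z(2z-.45)\) on \([.27,.45]\), and \(M_2=31.0208z(2z-.75)\) on \([.75,1]\). For the pair containing \(Y\), written in terms of \(z=1-y\), take \(M_2=68(1-z)(1.17-2z)\) on \([0,.27]\) and \(M_1=1/4\) on \([.75,1]\). All other values are zero. These choices follow by differentiating \(N\). Each resulting \(\tau\) is concave on each piece of \(N\).

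At \(h=1/5\), condition \eqref{eq:omega} holds with the following values of \(\omega\).
\begin{itemize}
\item For \(X\) on \([0,.27]\) and for \(Y\) on \([.27,1]\), use \(\omega_0\); here \(\tau\ge.99875\).
\item For \(X\) on \([.27,1]\), where \(X\ge0\), use \(1/2\); here \(\tau\ge.85\).
\item For \(Y\) on \([0,.27]\), use \(\omega_L\). By convexity only the endpoints matter, and they give \(.7007<.7016\) and \(.8814<.8827\).
\end{itemize}
It remains to check the bounds on \(X\) and \(Y\).

\paragraph{The interval \([0,.17]\).}
The bounds on \(Y\) hold by definition. We have \(X=\nu z-m-z(m+Y)/(1-z)\le.07\), while \(\sqrt N>.13\). Convexity gives \(\sqrt N\ge1-5.78z\), and concavity gives \(-Y\ge\omega_L(0)\min(14z,.7)\). After multiplication by \(1-z\), the bound \(-X\le\omega_0\sqrt N\) follows from the nonnegativity of
\begin{align*}
h=0:&\quad .01-.63z+13.63z^2,&&.01+.07z-.37z^2;\\
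h=1/5:&\quad .01-.5088z+10.4408z^2,&&.01+.0358z-.4512z^2 .
\end{align*}
The left quadratics have negative discriminant. The right ones are concave and positive at both endpoints.

\paragraph{The interval \([.17,.45]\).}
On the first cell, \(X=.048+5.35(z-.17)\), and Cauchy--Schwarz gives \(X^2\le.98N\). On \([.27,.45]\), the required upper bound for \(X\) is concave, so it suffices to check the nodes.

The node values of \(p=(m+X)/z\) are decreasing. Hence \(p\) is decreasing and \(-Y\) is convex on each cell. On the first cell we bound \(-Y\) by the concave function \(\omega_L\sqrt{1-N}\). On the others we bound it by \(\omega_0(.05+4.15(.45-z))\), which is at most \(\omega_0\sqrt{1-N}\) by Cauchy--Schwarz. Again only the nodes matter. Table~\ref{tab:nodes} records these checks. Finally, the monotonicity of \(p\) gives \(Y<0\) for \(z\le.36\) and \(Y<.14\) for \(z\le.45\), while \(\sqrt{1-N}>.174\).

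\begin{table}[ht]
\centering
\begin{tabular}{llcccccccc}
\toprule
&\(z\)&.17&.27&.30&.33&.36&.39&.42&.45\\
\midrule
\(h=0\)&\(X\)&.048&.583&.718&.821&.903&.949&.975&.984\\
&bound&--&.5978&.7378&.8351&.9035&.9494&.9759&.9845\\
&\(-Y\)&.9534&.7535&.6704&.5464&.4194&.2713&.1366&.0202\\
&bound&.9912&.7970&.6725&.5480&.4235&.2990&.1745&.0500\\
\midrule
\(h=1/5\)&\(X\)&.048&.583&.718&.821&.903&.965&.990&.995\\
&bound&--&.6075&.7515&.8512&.9206&.9659&.9904&.9959\\
&\(-Y\)&.8426&.7148&.6420&.5257&.4043&.2853&.1491&.0273\\
&bound&.8436&.7167&.6456&.5260&.4065&.2870&.1675&.0480\\
\bottomrule
\end{tabular}
\caption{Values of \(X\) are exact, values of \(-Y\) are rounded up, and bounds are rounded down. At \(z=.27\), the smaller of the two bounds for \(-Y\) is shown.}
\label{tab:nodes}
\end{table}

\paragraph{The interval \([.45,.75]\).}
The required upper bounds for \(X_*\) exceed \(.9845\) and \(1.0144\), respectively. The function \(Y\) is concave and exceeds \(-.12\) at both endpoints. Also \(Y\le(\sqrt\nu-\sqrt{m+X_*})^2-m<.166\). Hence \(|Y|<.96\sqrt{1-N}\).

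\paragraph{The interval \([.75,1]\).}
At \(h=1/5\) we need \(\omega_R^2\le\tau+\sqrt N/16\). By convexity it suffices to check the endpoints, which give \(.99601<.99610\) and \(.8538<.8545\).

Put \(y=1-z\). Then \(3.6y\le X\le.985\) and \(Y=\nu y-m-y(m+X)/(1-y)\). It follows that
\[
Y\le\nu y-m-y(m+3.6y)<.1,\qquad -Y\le m-\nu y+\frac{(m+.985)y}{1-y}.
\]
The last function is convex. At \(y=0,.17,.25\), its values are at most \(\omega_0\) times \(.99,.35,.111\), respectively. It is therefore at most \(\omega_0(.995-3.79y)\) on \([0,.17]\), and at most \(\omega_0(.85-2.94y)\) on \([.17,.25]\). By Cauchy--Schwarz, both linear factors are at most \(\sqrt{.0306+.9694(1-4y)^2}=\sqrt{1-N}\).

\paragraph{The integrals.}
For either set of data,
\[
k:=\int_0^1p\,dz-\frac\nu2=\Bigl(m\log\frac{83}{17}-.33\nu\Bigr)+\int_0^{.17}\frac{-Y}{1-z}\,dz+\int_{.17}^1\frac Xz\,dz .
\]
The graphs of \(\sqrt{1-N}\) on \([0,.17]\) and of \(\sqrt N\) on \([.75,1]\) are quarter ellipses. Their areas are \(\frac\pi4\sqrt{34}\,(.17)^2\) and \(\frac\pi{16}\sqrt{.9694}\). Their centroids have abscissas \(.17(1-\frac4{3\pi})\) and \(.75+\frac1{3\pi}\). We apply Jensen's inequality to the convex weights \(\omega_L/(1-z)\) and \(\omega_R/z\), and integrate the linear pieces exactly. Listing the constant term and then the four intervals, we obtain
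\begin{align*}
h=0:&\quad k\ge-.4598+.1467+.5660+.5026+.2258>.981,\\
h=1/5:&\quad k\ge-.4737+.1203+.5687+.5179+.2182>.951 .
\end{align*}

\paragraph{Interpolation.}
For \(0<\theta\le1\), combine the two sets \((h,\nu,m,p)\) with weights \(1-\theta\) and \(\theta\). Keep \(N\), \(M_1\) and \(M_2\) fixed. The expression in (I1) is concave in \(\theta\), and (I2) is affine, so both conditions persist.

The product \(\nu h\) takes every value in \((0,6/5]\). For odd \(n\ge19\), choose \(\theta\) with \(\nu h=24/(n+1)\). Then (I3) becomes
\[
k-\frac6\nu+\frac h4>0 .
\]
The left side is concave in \(\theta\). It is positive at both ends, since \(.981>6/6.15\) and \(.951>1-1/20\). This completes the proof of Proposition~\ref{prop:cert}. \qed

\end{document}
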